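# Competing with Every Preconditioner in Online Matrix Optimization: Rows, Columns, Polar Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an adaptive Follow-the-Regularized-Leader (FTRL) algorithm for online optimization over $m\times n$ matrices of bounded spectral norm. On every gradient sequence, its regret is at most $5\sqrt3<9$ times the regret bound of the best $mn\times mn$ preconditioner chosen in hindsight. Its regret is also at most the same multiple of the empirical Rademacher complexity, and hence of any guarantee, for any algorithm, that ignores the signs of the gradients. The factor depends on neither the dimensions nor the horizon. The algorithm is deterministic, needs no step size or projection, and computes two singular value decompositions of order $m+n$ per round. For $n\times n$ matrices, the best bounds for Shampoo-type methods can exceed ours by a factor of order $\sqrt n$. As corollaries, we obtain variation bounds, an accelerated stochastic method whose noise term is optimal for every covariance, non-convex guarantees, and a dimension-free martingale inequality in the trace norm.

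## 1 Introduction

Adaptive algorithms build their regularizers from the gradients they observe. Joulani, György and Szepesvári [12] separated the analysis of such algorithms from the assumptions on the losses. They also showed that the analysis asks very little of the regularizers, whose increments may be non-convex, non-smooth and of either sign. This leaves the question of how well the regularizers can be chosen online.

For boxes and Euclidean balls, AdaGrad-style algorithms compete with the best choice in hindsight [5, 16]. We consider the spectral-norm ball, the geometry behind Shampoo [8] and Muon [11]. Here the best bounds we know for explicit algorithms are *one-sided*: they are of order $\operatorname{tr}(\sum_t G_tG_t^\top)^{1/2}$, or its transpose, where the $G_t$ are the gradients [1, 10, 14, 18]. These bounds are polynomially suboptimal as soon as some gradients share a column space and others share a row space.

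A different approach, due to Foster, Rakhlin and Sridharan [6], bounds the regret through the empirical Rademacher complexity. It needs a Burkholder function for the gradient norm, and it pays for the unconditional martingale difference (UMD) constant of that norm. For the trace norm, this constant is unbounded as the dimension grows.

We show that an explicit algorithm attains the empirical Rademacher complexity up to an absolute constant. By the noncommutative Khintchine inequality [9, 15], this complexity is determined by the best split of each gradient into two parts, one preconditioned from the left and one from the right. The difficulty is that the best split depends on the future. We border the current gradient with the two preconditioners and read the next preconditioners off a polar decomposition. A trace-norm inequality (Lemma 4) then compares this rule with every split in hindsight (Lemma 5).

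We write $c_{i:j}=\sum_{t=i}^jc_t$ and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The spectral norm is $\|\cdot\|$, and a *contraction* is a matrix of spectral norm at most one. The trace norm is
$$\|M\|_1=\operatorname{tr}(MM^\top)^{1/2}=\max_{\|U\|\le1}\langle M,U\rangle .$$
The maximum is attained at $\operatorname{polar}(M)=PQ^\top$, where $M=PSQ^\top$ is a compact singular value decomposition. We write $[A,B]$ for horizontal and $[A;B]$ for vertical concatenation, and $[\,\cdot\,]_{11}$ for an upper-left block. The *bordered matrix* is
$$K(M,X,Y)=\begin{pmatrix}M&X\\Y&0\end{pmatrix}.$$

We use three standard facts. First, the matrix square root preserves the semidefinite order. Second, the trace norm of a $2\times2$ block matrix is at least the sum of the trace norms of its diagonal blocks. Third, by Parrott's theorem [17], if $[W,a]$ and $[W;b]$ are contractions, then some lower-right block completes them to a contraction. Consequently,
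$$\|K(M,X,Y)\|_1=\max\big\{\langle M,W\rangle+\langle X,a\rangle+\langle Y,b\rangle:\ \|[W,a]\|\le1,\ \|[W;b]\|\le1\big\}.\tag{1}$$

**Definition 1** (row–column norm [15])**.** *For a sequence $\mathbf G=(G_1,\dots,G_T)$ of $m\times n$ matrices, let*
$$\Gamma(\mathbf G)=\min_{A_t+B_t=G_t}\ \operatorname{tr}\Big(\sum_tA_tA_t^\top\Big)^{1/2}+\operatorname{tr}\Big(\sum_tB_t^\top B_t\Big)^{1/2}.$$

The two terms equal $\|[A_1,\dots,A_T]\|_1$ and $\|[B_1;\dots;B_T]\|_1$, so $\Gamma$ satisfies the triangle inequality.

## 2 Problem setting: online matrix optimization

Let $\mathcal X=\{W\in\mathbb R^{m\times n}:\|W\|\le1\}$. In round $t$, the algorithm receives a hint $\tilde G_t$, plays $W_t\in\mathcal X$, and observes $G_t\in\mathbb R^{m\times n}$. The hints may all be zero. No bound on the gradients is assumed.

If $G_t=\nabla f_t(W_t)$ for a differentiable loss $f_t$, the regret decomposition of [12] reads
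$$\mathrm{Reg}_T(W^*):=\sum_t\big(f_t(W_t)-f_t(W^*)\big)=\sum_t\langle G_t,W_t-W^*\rangle-\sum_t\mathcal B_{f_t}(W^*,W_t),\tag{2}$$
where $\mathcal B_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. The first sum on the right is the *linear regret*. We bound it in Section 3 and return to the losses in Section 4.

### 2.1 Benchmarks

A *preconditioner* is a positive definite linear operator $H$ on $\mathbb R^{m\times n}$. Put $\|W\|_H^2=\langle W,H(W)\rangle$ and $D_H=\max_{W\in\mathcal X}\|W\|_H$. FTRL with the regularizer $\frac12\|\cdot\|_H^2$ has linear regret at most $\frac12D_H^2+\frac12\sum_t\|G_t\|_{H^{-1}}^2$. Optimizing this bound in hindsight gives our first benchmark, and the empirical Rademacher complexity is the second:
$$\mathrm{Pre}(\mathbf G)=\inf_HD_H\Big(\sum_t\|G_t\|^2_{H^{-1}}\Big)^{1/2},\qquad \mathrm{Rad}(\mathbf G)=\mathbb E\Big\|\sum_t\epsilon_tG_t\Big\|_1 .$$
Here the $\epsilon_t$ are independent uniform signs. The next lemma collects known relations.

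**Lemma 1** (benchmarks)**.** *For every $\mathbf G$,*
$$\Gamma(\mathbf G)/\sqrt3\le\mathrm{Rad}(\mathbf G)\le\mathrm{Pre}(\mathbf G)\le\Gamma(\mathbf G).\tag{3}$$
*Moreover, every algorithm without hints has expected regret at least $\mathrm{Rad}(\mathbf G)$ on the linear losses $\langle\pm G_t,\cdot\rangle$, for some choice of signs. This holds even if the algorithm is randomized and knows $\mathbf G$ in advance.*

*Proof.* The first inequality is the noncommutative Khintchine inequality of Lust-Piquard and Pisier [15], with the constant of Haagerup and Musat [9]. It is stated there for complex square matrices. To obtain our version, pad with zeros, then restrict the resulting split and take real parts. Neither operation increases the trace norms.

The second inequality follows from $\|\Theta\|_1\le D_H\|\Theta\|_{H^{-1}}$ and Jensen's inequality.

For the third, take the Kronecker sum $H(W)=LW+WR$ with $L,R\succ0$. Then $D_H^2\le\operatorname{tr}L+\operatorname{tr}R$, and Cauchy–Schwarz gives
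$$\|A+B\|_{H^{-1}}^2\le\operatorname{tr}(A^\top L^{-1}A)+\operatorname{tr}(BR^{-1}B^\top).$$
Now use $\inf_{L\succ0}\frac12\operatorname{tr}(L+L^{-1}S)=\operatorname{tr}S^{1/2}$ on each side.

Finally, under random signs the algorithm has expected loss zero, while the best point of $\mathcal X$ has loss $-\|\sum_t\epsilon_tG_t\|_1$. ∎

## 3 The algorithm: Ada-Polar

Ada-Polar maintains positive semidefinite matrices $L_t\in\mathbb R^{m\times m}$ and $R_t\in\mathbb R^{n\times n}$, starting from $L_0=0$ and $R_0=0$. In round $t$ it plays the $m\times n$ block
$$W_t=\big[\operatorname{polar}K(-G_{1:t-1}-\tilde G_t,\ L_{t-1},\ R_{t-1})\big]_{11}.\tag{4}$$
After observing $G_t$, it sets $\Delta_t=G_t-\tilde G_t$ and
$$M_t=K(\Delta_t,L_{t-1},R_{t-1}),\qquad L_t=\big[(M_tM_t^\top)^{1/2}\big]_{11},\qquad R_t=\big[(M_t^\top M_t)^{1/2}\big]_{11}.\tag{5}$$
Since $W_t$ is a block of a contraction, it lies in $\mathcal X$. A round takes two singular value decompositions of order $m+n$, and the memory is $O(m^2+n^2)$.

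With both borders removed, (4) is the polar step used by Muon [11]. Smoothing the trace norm with a single border is due to Jiang, Mhammedi, Mohri and Mokhtari [10]. The new ingredients are the second border and the coupled update (5).

**Theorem 1** (linear regret of Ada-Polar)**.** *For all $m,n,T$, all gradients and hints, and all $W^*\in\mathcal X$,*
$$\sum_{t=1}^T\langle G_t,W_t-W^*\rangle\ \le\ 5\,\Gamma(\boldsymbol\Delta)\ \le\ 5\sqrt3\,\mathrm{Rad}(\boldsymbol\Delta)\ \le\ 5\sqrt3\,\mathrm{Pre}(\boldsymbol\Delta).$$

Without hints, $\boldsymbol\Delta=\mathbf G$. By Lemma 1, any valid regret bound that is unchanged by sign flips of the gradients is at least $\mathrm{Rad}(\mathbf G)$. Ada-Polar therefore meets all such bounds at once, up to the factor $5\sqrt3$. They include the usual bounds for AdaGrad, for Shampoo, and for FTRL with any regularizer that is strongly convex in any norm.

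The proof measures the cost of round $t$ by
$$\delta_t=\|M_t\|_1-\operatorname{tr}L_{t-1}-\operatorname{tr}R_{t-1}.$$
We show that the linear regret is at most $5\delta_{1:T}$ and that $\delta_{1:T}\le\Gamma(\boldsymbol\Delta)$.

### 3.1 The regularizer

For $L,R\succeq0$, let $\|W\|_{L,R}^2=\operatorname{tr}(W^\top LW)+\operatorname{tr}(WRW^\top)$. For $W\in\mathcal X$, define
$$\psi_{L,R}(W)=-\|(I-WW^\top)^{1/2}L\|_1-\|R(I-W^\top W)^{1/2}\|_1 .$$

**Lemma 2** (regularizer)**.** *For $L,R,L',R'\succeq0$ and $\Theta\in\mathbb R^{m\times n}$, the following hold on $\mathcal X$.*

*(a) $\|K(\Theta,L,R)\|_1=\max_{W\in\mathcal X}\{\langle\Theta,W\rangle-\psi_{L,R}(W)\}$, and $[\operatorname{polar}K(\Theta,L,R)]_{11}$ is a maximizer.*

*(b) $\psi_{L,R}-\frac12\|\cdot\|_{L,R}^2$ is convex.*

*(c) $\psi_{L,R}(W)\le\|W\|_{L,R}^2-\operatorname{tr}L-\operatorname{tr}R$.*

*(d) $|\psi_{L,R}(W)-\psi_{L',R'}(W)|\le\|L-L'\|_1+\|R-R'\|_1$.*

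*Proof.* (a) The matrix $[W,a]$ is a contraction exactly when $W\in\mathcal X$ and $a=(I-WW^\top)^{1/2}V$ for a contraction $V$. The largest possible value of $\langle L,a\rangle$ is thus $\|(I-WW^\top)^{1/2}L\|_1$. The same reasoning applies to $b$, so (1) gives the formula. The blocks of the polar factor attain the maximum in (1).

(b) By continuity, assume $L,R\succ0$. Let $S_0=(L(I-WW^\top)L)^{1/2}$, so that $S_0\preceq L$. Then
$$\|(I-WW^\top)^{1/2}L\|_1=\operatorname{tr}S_0=\inf_{0\prec S\preceq L}\tfrac12\operatorname{tr}\big(S+S^{-1}L(I-WW^\top)L\big),$$
where the infimum is approached along $S=(1-\eta)S_0+\eta L$ as $\eta\downarrow0$. Each admissible $S$ satisfies $LS^{-1}L\succeq L$. Hence
$$-\|(I-WW^\top)^{1/2}L\|_1-\tfrac12\operatorname{tr}(W^\top LW)$$
is a supremum of convex quadratics in $W$. The term with $R$ follows by transposition.

(c) Testing against the contraction $(I-WW^\top)^{1/2}$ gives $\|(I-WW^\top)^{1/2}L\|_1\ge\operatorname{tr}((I-WW^\top)L)$, and similarly for $R$.

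(d) Apply the triangle inequality, noting that both square roots are contractions. ∎

Write $\psi_t=\psi_{L_t,R_t}$. By (a), the play (4) minimizes $\langle G_{1:t-1}+\tilde G_t,\cdot\rangle+\psi_{t-1}$ over $\mathcal X$. Thus Ada-Polar is an instance of the optimistic Ada-FTRL of [12], with increments $q_t=\psi_t-\psi_{t-1}$ that we do not require to be convex.

### 3.2 Growth of the preconditioners

**Lemma 3** (one update)**.** *We have $L_t\succeq L_{t-1}$, $R_t\succeq R_{t-1}$, and*
$$\operatorname{tr}(L_t-L_{t-1})+\operatorname{tr}(R_t-R_{t-1})\le3\delta_t .$$

*Proof.* Write $M=K(\Delta,L,R)$ for $M_t$. All quantities in the statement are continuous in $(L,R)$, so assume $L,R\succ0$. Then $M$ is invertible, and its polar factor
$$U=\begin{pmatrix}Z&a\\b&d\end{pmatrix}$$
is orthogonal. The following two matrices are symmetric and positive definite:
$$(MM^\top)^{1/2}=MU^\top=\begin{pmatrix}\Delta Z^\top+La^\top&\Delta b^\top+Ld^\top\\RZ^\top&Rb^\top\end{pmatrix},$$
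$$(M^\top M)^{1/2}=U^\top M=\begin{pmatrix}Z^\top\Delta+b^\top R&Z^\top L\\a^\top\Delta+d^\top R&a^\top L\end{pmatrix}.$$
In particular, $a^\top L\succ0$ and $Rb^\top\succ0$, so $a$ and $b$ are invertible. Define
$$\hat L=La^{-1}=a^{-\top}(a^\top L)a^{-1}\succ0,\qquad\hat R=b^{-1}R=b^{-1}(Rb^\top)b^{-\top}\succ0 .$$
Then $L=\hat La$ and $R=b\hat R=\hat Rb^\top$.

Symmetry of $MU^\top$ gives $\Delta b^\top+\hat Lad^\top=Z\hat Rb^\top$, and orthogonality gives $ad^\top=-Zb^\top$. Cancelling $b^\top$,
$$\Delta=\hat LZ+Z\hat R.\tag{6}$$
Orthogonality also gives $ZZ^\top+aa^\top=I$ and $Z^\top Z+b^\top b=I$. Therefore
$$\hat L^2=L^2+\hat LZZ^\top\hat L,\qquad\hat R^2=R^2+\hat RZ^\top Z\hat R.\tag{7}$$
Substituting (6) into the two block matrices, we obtain
$$L_t=\hat L+Z\hat RZ^\top,\qquad R_t=\hat R+Z^\top\hat LZ,\qquad\|M\|_1=\operatorname{tr}\hat L+\operatorname{tr}\hat R.\tag{8}$$

By (7) and (8), $L_t\succeq\hat L\succeq L$ and $R_t\succeq\hat R\succeq R$. Moreover, $\delta_t=\operatorname{tr}(\hat L-L)+\operatorname{tr}(\hat R-R)$. Since $\operatorname{tr}(\hat L^{-1}(\hat L-L)^2)\ge0$, equation (7) gives
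$$\operatorname{tr}(Z^\top\hat LZ)=\operatorname{tr}(\hat L-\hat L^{-1}L^2)\le2\operatorname{tr}(\hat L-L).$$
Likewise, $\operatorname{tr}(Z\hat RZ^\top)\le2\operatorname{tr}(\hat R-R)$. Taking traces in (8) completes the proof. ∎

These identities explain the update. It splits $\Delta$ as in (6), and each side absorbs its share by a one-sided Shampoo step (7). In (8), each side is then raised further in proportion to what the other side paid. This resembles charging both endpoints of an edge in the vertex cover algorithm of Bar-Yehuda and Even [2].

### 3.3 Comparison with the best split

The next inequality says that appending columns and rows together increases the trace norm by at least the sum of the two separate increases.

**Lemma 4** (two borders)**.** *For a square matrix $M$ and any $X,Y$ of compatible sizes,*
$$\|K(M,X,Y)\|_1+\|M\|_1\ \ge\ \|[M,X]\|_1+\|[M;Y]\|_1 .$$

*Proof.* By continuity, assume that $M$ is invertible. Write $M=SU=US'$ with $U$ orthogonal and $S,S'\succ0$. Define
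$$\Lambda=(S^2+XX^\top)^{1/2},\quad\Lambda'=(S'^2+Y^\top Y)^{1/2},\quad N=\Lambda^{-1}S,\quad N'=S'\Lambda'^{-1}.$$
The right side of the claim is $\operatorname{tr}\Lambda+\operatorname{tr}\Lambda'$.

The matrix $[N,\Lambda^{-1}X]$ has orthonormal rows, and $[N';Y\Lambda'^{-1}]$ has orthonormal columns. Hence $N$ and $N'$ are contractions, and so are $[NUN',\Lambda^{-1}X]$ and $[NUN';Y\Lambda'^{-1}]$. By (1),
$$\|K(M,X,Y)\|_1\ge\langle M,NUN'\rangle+\operatorname{tr}(\Lambda^{-1}XX^\top)+\operatorname{tr}(\Lambda'^{-1}Y^\top Y).\tag{9}$$

Expand $NUN'=NU+UN'-U+(I-N)U(I-N')$. The first three terms give
$$\langle M,NU\rangle=\operatorname{tr}(\Lambda^{-1}S^2),\qquad\langle M,UN'\rangle=\operatorname{tr}(\Lambda'^{-1}S'^2),\qquad\langle M,U\rangle=\|M\|_1 .$$
The fourth gives
$$\langle M,(I-N)U(I-N')\rangle=\operatorname{tr}\big(C(I-N')\big),\qquad C=U^\top(S-S\Lambda^{-1}S)U .$$
Since $\Lambda\succeq S$, we have $C\succeq0$. Since $N'$ is a contraction, $\operatorname{tr}(CN')\le\|C\|_1=\operatorname{tr}C$. The fourth term is therefore non-negative, and the right side of (9) is at least $\operatorname{tr}\Lambda+\operatorname{tr}\Lambda'-\|M\|_1$. ∎

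**Lemma 5** (total cost)**.** *$\delta_{1:T}\le\Gamma(\boldsymbol\Delta)$.*

*Proof.* Fix any split $\Delta_t=A_t+B_t$. Collect its future parts in $X_t=[A_{t+1},\dots,A_T]$ and $Y_t=[B_{t+1};\dots;B_T]$, which are empty for $t=T$. Define
$$\Phi_t=\|[L_t,X_t]\|_1-\operatorname{tr}L_t+\|[R_t;Y_t]\|_1-\operatorname{tr}R_t .$$
Then $\Phi_T=0$, and $\Phi_0$ is the value of the split in Definition 1. It suffices to prove $\delta_t\le\Phi_{t-1}-\Phi_t$. We do so by bounding, from above and below, the trace norm of
$$J=\begin{pmatrix}\Delta_t&L_{t-1}&X_t\\R_{t-1}&0&0\\Y_t&0&0\end{pmatrix}=K(M_t,\bar X,\bar Y),\qquad\bar X=[X_t;0],\quad\bar Y=[Y_t,0].$$

The matrix $J$ is the sum of a matrix whose only non-zero block row is $[A_t,L_{t-1},X_t]$ and a matrix whose only non-zero block column is $[B_t;R_{t-1};Y_t]$. Hence
$$\|J\|_1\le\Phi_{t-1}+\operatorname{tr}L_{t-1}+\operatorname{tr}R_{t-1}.\tag{10}$$

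For the lower bound, let $S=(M_tM_t^\top)^{1/2}$, so that $S_{11}=L_t$ and $\operatorname{tr}S_{22}=\|M_t\|_1-\operatorname{tr}L_t$. The matrices $[M_t,\bar X]$ and $[S,\bar X]$ have the same singular values. After a permutation of columns, the latter has diagonal blocks $[L_t,X_t]$ and $S_{22}$. Thus
$$\|[M_t,\bar X]\|_1\ge\|[L_t,X_t]\|_1-\operatorname{tr}L_t+\|M_t\|_1 .$$
The transposed argument gives
$$\|[M_t;\bar Y]\|_1\ge\|[R_t;Y_t]\|_1-\operatorname{tr}R_t+\|M_t\|_1 .$$
Lemma 4 now yields $\|J\|_1\ge\Phi_t+\|M_t\|_1$. Together with (10), this is $\delta_t\le\Phi_{t-1}-\Phi_t$. ∎

*Proof of Theorem 1.* Let $F_t=\langle G_{1:t},\cdot\rangle+\psi_t$ and $F_t^*=\min_{\mathcal X}F_t$, so that $F_0^*=0$. Fix $t$ and $W\in\mathcal X$, and abbreviate $|\cdot|=\|\cdot\|_{L_{t-1},R_{t-1}}$.

Since $W_t$ minimizes $F_{t-1}+\langle\tilde G_t,\cdot\rangle$, Lemma 2(b) gives
$$F_{t-1}(W)+\langle G_t,W\rangle\ge F_{t-1}^*+\langle G_t,W_t\rangle+\tfrac12|W_t-W|^2-\langle\Delta_t,W_t-W\rangle .$$
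Parts (a) and (c) of Lemma 2 show that $\langle\Delta_t,V\rangle\le\delta_t+|V|^2$ for every $V\in\mathcal X$. Taking $V=(W_t-W)/2$,
$$\langle\Delta_t,W_t-W\rangle\le2\delta_t+\tfrac12|W_t-W|^2 .$$
Lemmas 2(d) and 3 give $\psi_t(W)\ge\psi_{t-1}(W)-3\delta_t$. Combining these three inequalities and minimizing over $W$,
$$F_t^*\ge F_{t-1}^*+\langle G_t,W_t\rangle-5\delta_t .$$
Sum over $t$, and note that $F_T^*\le\langle G_{1:T},W^*\rangle$ because $\psi_T\le0$. The linear regret is thus at most $5\delta_{1:T}$. Lemma 5 and (3) finish the proof. ∎

## 4 Applications

**Assumption 1.** *Each loss $f$ is convex and differentiable on $\mathbb R^{m\times n}$, and $\mathcal B_f(y,x)\le\frac12\|y-x\|_H^2$ for a common preconditioner $H$.*

**Assumption 2.** *In stochastic optimization, the gradient errors $\xi_t$ have conditional mean zero, and $D_{H'}^2\,\mathbb E\|\xi_t\|_{H'^{-1}}^2\le\sigma^2$ for some preconditioner $H'$ and all $t$.*

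The algorithm knows none of $H$, $H'$ and $\sigma$. Assumption 1 has the standard consequence
$$\mathcal B_f(y,x)\ge\tfrac12\|\nabla f(y)-\nabla f(x)\|_{H^{-1}}^2.\tag{11}$$

Table 1 compares Theorem 1 with earlier bounds when $m=n$. Its last column uses the *cross sequence* $G_j=e_1e_j^\top$, $G_{n+j}=e_je_1^\top$, for $j=1,\dots,n$. Repeating this sequence $k$ times multiplies every entry by $\sqrt k$.

| Regularization | Regret bound, up to a constant | Order on the cross sequence |
|---|---|---|
| Scalar AdaGrad | $\sqrt n\,(\sum_t\langle G_t,G_t\rangle)^{1/2}$ | $n$ |
| Full-matrix AdaGrad [5] | $\sqrt n\,\operatorname{tr}(\sum_t\operatorname{vec}G_t\operatorname{vec}G_t^\top)^{1/2}$ | $n^{3/2}$ |
| One-sided, better side [1, 10, 18] | $\min\{\operatorname{tr}(\sum_tG_tG_t^\top)^{1/2},\operatorname{tr}(\sum_tG_t^\top G_t)^{1/2}\}$ | $n$ |
| Best Kronecker product in hindsight | $\mathrm{Pre}(\mathbf G)$ restricted to $H(W)=LWR$ | at least $n^{3/4}$ |
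| Ada-Polar | $\Gamma(\mathbf G)$ | $n^{1/2}$ |

*Table 1: Regret bounds on the spectral-norm ball.*

For the last row, assign the first $n$ gradients to the $A_t$ and the others to the $B_t$. This gives $\Gamma\le2\sqrt n$.

For the fourth row, let $\lambda_i$ and $\rho_i$ be the eigenvalues of $L$ and $R$ in decreasing order, scaled so that $\lambda_1=\rho_1=1$. An orthogonal $W$ that aligns the eigenvectors shows that $D_H^2\ge s:=\sum_i\lambda_i\rho_i\ge1$. Also,
$$\sum_t\|G_t\|_{H^{-1}}^2\ge\operatorname{tr}L^{-1}+\operatorname{tr}R^{-1}\ge2\sum_i(\lambda_i\rho_i)^{-1/2}\ge2n^{3/2}s^{-1/2}.$$
The bound of every Kronecker product is therefore at least $\sqrt2\,n^{3/4}$.

The corollaries below combine Theorem 1 with known reductions.

**Several matrices:** On a product of spectral-norm balls, such as one ball per layer of a network, run one scaled copy of Ada-Polar on each factor. Linear regret and Rademacher complexity both add over the factors, and $\mathrm{Rad}\le\mathrm{Pre}$ holds for any domain. The factor $5\sqrt3$ therefore holds even against preconditioners that couple different layers.

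**Variation bounds:** Under Assumption 1, take $\tilde G_t=G_{t-1}$, with $G_0=0$ and $f_0=0$. Let $V_t=\nabla f_t(W^*)-\nabla f_{t-1}(W^*)$. Then
$$\mathrm{Reg}_T(W^*)\le5\,\Gamma(\mathbf V)+150D_H^2 .$$
As in [19], the proof uses the divergences in (2). Put $U_t=G_t-\nabla f_t(W^*)$ and $\beta=\sum_t\mathcal B_{f_t}(W^*,W_t)$. Then $\Delta_t=V_t+U_t-U_{t-1}$, so (3) and (11) give $\Gamma(\boldsymbol\Delta)\le\Gamma(\mathbf V)+2D_H\sqrt{6\beta}$. The claim follows from $10D_H\sqrt{6\beta}-\beta\le150D_H^2$.

**Accelerated stochastic optimization:** We use the averaging scheme of [3, 13]. Let $a_t=t(t+1)/2$, $x_0=0$ and $x_t=a_t^{-1}\sum_{s\le t}sW_s$. For $t\ge0$, the oracle returns $g_t=\nabla f(x_t)+\xi_t$. Run Ada-Polar with $G_t=tg_t$ and $\tilde G_t=tg_{t-1}$.

**Corollary 1.** *Under Assumptions 1 and 2,*
$$\mathbb Ef(x_T)-\min_{\mathcal X}f\le\frac{302D_H^2}{T^2}+\frac{35\sigma}{\sqrt T}.$$
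*Conversely, fix any covariance operator $\Sigma$, and let $\sigma(\Sigma)=\inf_{H'}D_{H'}(\operatorname{tr}H'^{-1}\Sigma)^{1/2}$ be the infimum of the values of $\sigma$ that it allows. Every method that makes $N$ oracle calls has expected error at least $\sigma(\Sigma)/(6\sqrt N)$ on some linear $f$ with independent $\mathcal N(0,\Sigma)$ noise.*

*Proof.* Let $x^*$ minimize $f$ over $\mathcal X$, and put $h_t=\nabla f(x_t)$. Convexity and the identity $a_{t-1}(x_t-x_{t-1})=t(W_t-x_t)$ give
$$a_T\big(f(x_T)-f(x^*)\big)\le\sum_tt\langle h_t,W_t-x^*\rangle-\sum_ta_{t-1}\mathcal B_f(x_{t-1},x_t).$$
Let $Q=\sum_tt^2\|h_t-h_{t-1}\|_{H^{-1}}^2$. The first term of $Q$ is at most $D_H^2$, and $a_{t-1}\ge t^2/4$ for $t\ge2$. By (11), the subtracted sum is at least $(Q-D_H^2)/8$.

The first sum has the same expectation as the linear regret. Write $\Delta_t=t(h_t-h_{t-1})+t\xi_t-t\xi_{t-1}$. By Theorem 1, the triangle inequality and (3), this expectation is at most
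$$5\sqrt3\,D_H\,\mathbb E\sqrt Q+10\sqrt3\,\sigma T^{3/2}.$$
The upper bound follows from $5\sqrt3D_H\sqrt Q-Q/8\le150D_H^2$ and $a_T\ge T^2/2$.

For the converse, take $f=\langle\mu,\cdot\rangle$ with $\mu\sim\mathcal N(0,\Sigma/N)$. The posterior mean of $\mu$ has law $\mathcal N(0,\Sigma/(2N))$. The expected error of any output in $\mathcal X$ is therefore at least $(1-2^{-1/2})\,\mathbb E\|\Xi\|_1/\sqrt N$, where $\Xi\sim\mathcal N(0,\Sigma)$.

Write $\Sigma=\sum_i\operatorname{vec}C_i\operatorname{vec}C_i^\top$, and apply (3) to the sequence that repeats each $C_i/\sqrt k$ exactly $k$ times. As $k\to\infty$, the central limit theorem gives $\mathbb E\|\Xi\|_1\ge\sigma(\Sigma)/\sqrt3$. Finally, $(1-2^{-1/2})/\sqrt3>1/6$. ∎

**Non-convex objectives:** By (2), Theorem 1 bounds the regret whenever $\mathcal B_{f_t}(W^*,W_t)\ge0$. This covers losses that are star-convex about $W^*$.

For a general continuously differentiable $f$ that is bounded below, we use the conversion of [4]. Fix $\rho>0$, restart Ada-Polar without hints every $k$ rounds, and set $x_t=x_{t-1}+(\rho/k)W_t$. Let $G_t$ be an unbiased gradient at a uniform point $y_t$ of the segment $[x_{t-1},x_t]$. Suppose that $D_{H'}^2\mathbb E\|G_t\|_{H'^{-1}}^2\le\sigma^2$ for some $H'$.

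Within a block, $\mathbb E\|\sum_t(G_t-\nabla f(y_t))\|_1\le\sigma\sqrt k$. Theorem 1 then gives
$$\frac k\rho\,\mathbb E\big[f(x_{\rm end})-f(x_{\rm start})\big]=\mathbb E\sum_t\langle G_t,W_t\rangle\le-\mathbb E\Big\|\sum_t\nabla f(y_t)\Big\|_1+(1+5\sqrt3)\sigma\sqrt k .$$
Hence a block chosen uniformly among the first $N$ satisfies
$$\mathbb E\Big\|\frac1k\sum_t\nabla f(y_t)\Big\|_1\le\frac{f(x_0)-\inf f}{\rho N}+\frac{10\sigma}{\sqrt k},$$
and all its points lie within spectral distance $\rho$ of its start. This is a stationarity guarantee of the kind studied in [10], with the gradients now measured by the best of all preconditioners.

**Martingales in the trace norm:** For any integrable martingale differences $d_1,\dots,d_T\in\mathbb R^{m\times n}$ and independent signs $\epsilon_t$,
$$\mathbb E\Big\|\sum_td_t\Big\|_1\le5\sqrt3\;\mathbb E\Big\|\sum_t\epsilon_td_t\Big\|_1 .$$
To see this, run Ada-Polar on $G_t=d_t$ without hints. Then $\mathbb E\langle d_t,W_t\rangle=0$, and it remains to take expectations in Theorem 1 with the best $W^*$. This is the one-sided randomization property studied by Garling [7], often called UMD$^-$. It is classical for $\ell_1$. We know of no earlier proof for the trace norm with a constant independent of the dimension.

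## 5 Conclusion and future work

On the spectral-norm ball, choosing the regularizer online costs only an absolute constant, and two preconditioners of sizes $m\times m$ and $n\times n$ suffice. We do not claim that $5\sqrt3$ is the best constant. It also remains to find comparable algorithms for other unitarily invariant balls, and for tensors of order three or more, where we have no counterpart of Lemma 4.

## References

[1] K. An, Y. Liu, R. Pan, Y. Ren, S. Ma, D. Goldfarb, and T. Zhang. ASGO: Adaptive structured gradient optimization. arXiv:2503.20762, 2025.

[2] R. Bar-Yehuda and S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *Journal of Algorithms*, 2, 1981.

[3] A. Cutkosky. Anytime online-to-batch, optimism and acceleration. In *ICML*, 2019.

[4] A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In *ICML*, 2023.

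[5] J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research*, 12, 2011.

[6] D. J. Foster, A. Rakhlin, and K. Sridharan. ZigZag: A new approach to adaptive online learning. In *COLT*, 2017.

[7] D. J. H. Garling. Random martingale transform inequalities. In *Probability in Banach Spaces 6*. Birkhäuser, 1990.

[8] V. Gupta, T. Koren, and Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. In *ICML*, 2018.

[9] U. Haagerup and M. Musat. On the best constants in noncommutative Khintchine-type inequalities. *Journal of Functional Analysis*, 250, 2007.

[10] R. Jiang, Z. Mhammedi, M. Mohri, and A. Mokhtari. Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. arXiv:2602.08232, 2026.

[11] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Online note, 2024.

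[12] P. Joulani, A. György, and Cs. Szepesvári. A unified modular analysis of online and stochastic optimization: Adaptivity, optimism, non-convexity. 2016. Extended version: arXiv:1709.02726.

[13] P. Joulani, A. Raj, A. György, and Cs. Szepesvári. A simpler approach to accelerated optimization: Iterative averaging meets optimism. In *ICML*, 2020.

[14] D. Kovalev. Optimal projection-free adaptive SGD for matrix optimization. arXiv:2604.02505, 2026.

[15] F. Lust-Piquard and G. Pisier. Non commutative Khintchine and Paley inequalities. *Arkiv för Matematik*, 29, 1991.

[16] H. B. McMahan and M. Streeter. Adaptive bound optimization for online convex optimization. In *COLT*, 2010.

[17] S. Parrott. On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *Journal of Functional Analysis*, 30, 1978.

[18] S. Xie, T. Wang, S. Reddi, S. Kumar, and Z. Li. Structured preconditioners in adaptive optimization: A unified analysis. arXiv:2503.10537, 2025.

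[19] Y.-H. Yan, P. Zhao, and Z.-H. Zhou. A simple and optimal approach for universal online learning with gradient variations. In *NeurIPS*, 2024.
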